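# The Min-Entropy Threshold for the Privacy of Min-hash with Public Hash Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Dachman-Soled, Liang, Liu and Yerukhimovich showed that the exact output of min-hash can satisfy distributional differential privacy (DDP) even when the hash functions are public and the universe has polynomial size. For sets of size $\Theta(n)$, their theorem needs a universe of size $\Omega(n^4)$, allows $o(\sqrt n)$ hash functions, and tolerates leakage of less than one ninth of the entropy of the secret set.

We determine, up to a constant factor, how much min-entropy guarantees $(\epsilon,\delta)$-DDP. We assume that the Jaccard index is bounded away from zero, that the leakage is independent of the $k$ hash functions, and that $\epsilon\le1$ and $\delta\le(nk)^{-2}$. Every distribution whose min-entropy exceeds an explicit threshold is then private, even against unbounded adversaries. An attack matches the threshold when $\delta$ is small enough, the universe is at least twice as large as the union of the inputs, and the adversary's set is not contained in the honest set.

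For a uniform secret set of size $\Theta(n)$, with $n$ polynomially related to the security parameter $\kappa$, this gives constant $\epsilon$ and negligible $\delta$ with a universe of linear size and leakage rate $1-o(1)$. The number of hash functions can be anywhere from $\omega(\log\kappa)$ to $o(n^2/\log\kappa)$.

## 1 Introduction

**Min-hash sketch.** Two parties holding sets $A$ and $B$ can estimate the Jaccard index $|A\cap B|/|A\cup B|$ as follows [8]. They agree on $k$ random hash functions and count the functions whose minimum over $A$ equals their minimum over $B$. When the functions are public, hashing is local, and only the $k$ comparisons need secure computation.

**Motivation.** With public hash functions, the exact count is not differentially private, since an adversary who knows all but one item can recompute it. Choi et al. [9] showed that the adversary's uncertainty about $R=B\setminus A$ can take the place of noise, in the sense of DDP [5].

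Their main result [9, Theorem 3] treats polynomial-size universes when the intersection is a constant fraction of the inputs. Writing $n_R=|R|$, it gives constant $\epsilon$ and negligible $\delta$ under three conditions:

- the universe has size $n_R\ell$, with $\ell=\Omega(n_R^3)$;
- $R$ is uniform, and at most $\frac19n_R\lg\ell-2n_R$ bits about it are leaked;
- $k=\Omega(\kappa\lg\lg\kappa)$ and $n_R=\Omega(\kappa k^2)$.

This is the strongest previous result we know for this setting. It leaves the following question open.

> *How much uncertainty about the honest set does noiseless min-hash really need?*

**The threshold.** Let $n=|A\cup B|$, and let $N$ be the size of the universe. Define

$$L=\ln\frac1\delta,\qquad \lambda=\frac kn,\qquad s=\lambda+\frac{L}{\ln(e+L/\lambda)},\qquad t^*=\frac{s^2L}{\lambda\epsilon^2},\qquad H^*=t^*\lg\Big(2+\frac N{t^*}\Big).\tag{1}$$

One item changes the count by $O(s)$, except with probability $\delta$. Hiding such a change with binomial noise takes variance about $s^2L/\epsilon^2$. Each unknown item supplies variance about $\lambda$, so about $t^*$ unknown items are needed. Their entropy is about $H^*$. We show that this much min-entropy always suffices, however the items are correlated.

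**Theorem 1 (Informal).** *Suppose the Jaccard index is bounded away from zero, $\epsilon\le1$ and $\delta\le(nk)^{-2}$. If $R$ has min-entropy at least a large constant times $H^*$, given auxiliary information independent of the hash functions, then min-hash is $(\epsilon,\delta)$-DDP.*

**Theorem 2 (Informal).** *In the same parameter range, suppose that $\delta$ is small, $N\ge2n$ and $A\not\subseteq B$. Then either some distribution of min-entropy $\Omega(H^*)$ violates $(\epsilon,\delta)$-DDP, or every distribution does.*

**Comparison with the previous bound.** Take $R$ uniform, $n_R=\Theta(n)$, $n=\kappa^{\Theta(1)}$, constant $\epsilon$ and negligible $\delta$. Corollary 1 gives the last column below.

| | [9, Theorem 3] | This work |
|---|---|---|
| Universe size | $\Omega(n^4)$ | $O(n)$ suffices |
| Leakage rate | below $1/9$ | $1-o(1)$ |
| Fewest hash functions | $\Omega(\kappa\lg\lg\kappa)$ | $\omega(\log\kappa)$ |
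| Most hash functions | $O(\sqrt{n/\kappa})$ | $o(n^2/\log\kappa)$ |

The entropy required can be very small. With $k=\Theta(n)$, a polynomial-size universe and $\delta=\kappa^{-\log\kappa}$, the threshold $H^*$ is polylogarithmic in $\kappa$.

**Adversary model.** As in [9], the adversary is semi-honest and knows $A$ and $A\cap B$. We also give it the complete tables of the hash functions. Its auxiliary information must be independent of those functions. Some such restriction is necessary, because otherwise the count on $B$ could itself be leaked. Our constants are large, and we make no claim about practical parameters.

## 2 Related Works

**Private sketching.** Several sketches are private without added noise when their randomness is secret [7,18]. Other works make min-hash private by perturbing it [3,16]. Here the randomness is public and the output is exact.

**Privacy from uncertainty.** Noiseless privacy [6] and DDP [5] use the randomness of the data. Results for sums such as [15] allow limited dependence between records. The analysis in [9] handles dependence through a strong chain rule, which finds many items of individually high min-entropy and needs a large universe. We keep two ideas from [9]: setting aside the iterations that the extra item can affect, and grouping the others into bundles.

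**Sources of our techniques.** Our condition on the mass of small balls is the fuzzy min-entropy of Fuller, Reyzin and Smith [13]. Our decomposition combines the extremal choice used to obtain dense or spread distributions [14,1] with an observation used by Andoni and Razenshteyn [2]: a heavy spherical cap fits into a smaller ball.

Our local limit estimate is a discrete relative of the Gaussian behavior of random projections [10,12,17], and its proof uses Lindeberg's replacement method. The cutoff weights that combine the bundles resemble the splitting and integration by parts of Bally and Caramellino [4], whose summands are independent. Ours are dependent once the hash functions are fixed.

## 3 Preliminaries

**Notations.** The universe $\mathcal U$ has size $N$. We fix $I\subseteq A\subseteq\mathcal U$, of sizes $n_I$ and $n_A$. The honest set is $B=I\cup R$, where $R\subseteq\mathcal U\setminus A$ has a fixed size $n_R\ge1$. Thus $n=n_A+n_R$, and the Jaccard index is $n_I/n$. An unsubscripted $C$ denotes an absolute constant that may change between occurrences.

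**Hash functions.** Only the order induced by a random hash function matters. We therefore take $h=(h_1,\dots,h_k)$ to be independent uniform orderings of $\mathcal U$. The output $c(B)$ is the number of $j$ for which the first element of $A\cup B$ under $h_j$ lies in $A\cap B$.

**Hockey-stick divergence.** For finite measures $P,Q$ on a countable set, let
$$\mathsf{HS}_\epsilon(P,Q)=\sum_y\big(P(y)-e^\epsilon Q(y)\big)_+ .$$
This is at most the mass of $P$. It is also subadditive: $\mathsf{HS}_\epsilon(\sum P_i,\sum Q_i)\le\sum\mathsf{HS}_\epsilon(P_i,Q_i)$. We write $\approx_{\epsilon,\delta}$ if the divergence is at most $\delta$ in both directions.

**Definition 1 (DDP).** A *source* is a discrete random pair $(R,Z)$ independent of $h$, where $Z$ is the auxiliary information. Min-hash is *$(\epsilon,\delta)$-DDP* for the source if, for every $x^*\in\mathcal U$,
$$\big(Z,h,c(B)\big)\approx_{\epsilon,\delta}\big(Z,h,c(B\cup\{x^*\})\big).$$

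A semi-honest party's view in the two-party protocol $\pi_{\mathsf{PH}}$ of [9] can be simulated from its input, the hash functions and the count. Definition 1 therefore implies computational DDP for that protocol, with $\delta$ increased by a negligible amount.

**Min-entropy.** Let $\widetilde H_\infty(R\mid Z)=-\lg\mathbb E_Z\max_S\Pr[R=S\mid Z]$. We use two facts from [11, Lemma 2.2]. If $Z$ has length $\ell$ bits, then $\widetilde H_\infty(R\mid Z)\ge H_\infty(R)-\ell$. Also, $H_\infty(R\mid Z=z)\ge\widetilde H_\infty(R\mid Z)-\lg(1/\delta')$ except with probability $\delta'$ over $z$.

**Bounds on the parameters.** Suppose $n\ge2$, $\epsilon\le1$ and $\delta\le(nk)^{-2}$. Put $\chi=e+L/\lambda$. Then $L>1$ and, for an absolute constant $c_0>0$,
$$s\ge\tfrac13,\qquad s/\lambda\ge c_0\chi^{3/4},\qquad t^*\ge c_0^2L^2\chi^{1/2}.\tag{2}$$
The first bound holds because $\ln\chi\le\ln(e+L)+\ln n\le3L$. The second is the inequality $1+y/\ln(e+y)\ge c_0(e+y)^{3/4}$ at $y=L/\lambda$. The third follows from $t^*\ge L^2(s/\lambda)^2/\chi$.

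## 4 Our Results

### 4.1 The Min-Entropy Threshold

**Theorem 1.** *For every $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that the following holds. Let $n_I\ge\alpha n$, $0<\epsilon\le1$ and $0<\delta\le(nk)^{-2}$. Then min-hash is $(\epsilon,\delta)$-DDP for every source with*
$$\widetilde H_\infty(R\mid Z)\ge C_\alpha H^*.$$

The proof conditions on $Z$. It therefore also covers random $A$ and $I$ of the given sizes, provided they are included in $Z$.

**Theorem 2.** *For every $\alpha\in(0,1)$ there are $c_\alpha,\delta_\alpha\in(0,1)$ such that the following holds. Let $\alpha n\le n_I<n_A$, $0<\epsilon\le1$ and $0<\delta\le\min\{\delta_\alpha,(nk)^{-2}\}$.*

1. *If $R$ always contains a fixed set $R_0$ with $n_R-|R_0|\le c_\alpha t^*$, then min-hash is not $(\epsilon,\delta)$-DDP. In particular, if $n_R\le c_\alpha t^*$, it is not $(\epsilon,\delta)$-DDP for any source.*
2. *If $n_R>c_\alpha t^*$ and $N\ge2n$, then min-hash is not $(\epsilon,\delta)$-DDP for some source with no auxiliary information and $H_\infty(R)\ge c_\alpha H^*/4$.*

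**Corollary 1.** *Let $\epsilon\in(0,1]$ be constant, $n=\kappa^{\Theta(1)}$, $k\le\kappa^{O(1)}$ and $n_I,n_R=\Omega(n)$.*

1. *Suppose $k=\omega(\log\kappa)$, $k=o(n^2/\log\kappa)$ and $N\ge n_A+2n_R$. Let $R$ be a uniform $n_R$-subset of $\mathcal U\setminus A$. There are a negligible $\delta$ and a $\gamma=o(1)$ such that min-hash is $(\epsilon,\delta)$-DDP under any leakage on $R$ of at most $(1-\gamma)H_\infty(R)$ bits.*
2. *If $n_I<n_A$, and $k=O(\log\kappa)$ or $k=\Omega(n^2/\log\kappa)$, then no source achieves negligible $\delta$.*

*Proof.* Take $\delta=n^{-g}$, and note that $t^*/n=s^2L/(k\epsilon^2)$.

For part 1, let $g\to\infty$. If $k\le\sqrt n$, then $s\le1+2g$, so $s^2L/k=O(g^3\ln n/k)$. If $k>\sqrt n$, then $s\le\lambda+L$ gives
$$s^2L/k=O\big(gk\ln n/n^2+g^3\ln^3n/\sqrt n\big).$$
Hence $t^*=o(n)$ if $g$ grows slowly enough. We have $H_\infty(R)=\Omega(n\lg(2+N/n))$, while $H^*\le t^*(1+\lg(n/t^*))\lg(2+N/n)$. So $H^*=o(H_\infty(R))$, and Theorem 1 applies.

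For part 2, (2) gives $t^*/n\ge\max\{L/(9k),\,kL/n^2\}$. This exceeds $1/c_\alpha$ when $g$ is a large constant, and Theorem 2 applies. □

### 4.2 A Secret Function Hides Shifts of Its Empirical Sum

Theorem 1 follows from a statement that does not mention sets. Let $\Omega$ be a finite probability space with no null points, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. Let $\mathcal F$ be a family of functions $b:\Omega\to\{0,1\}$ that all have the same mean.

**Theorem 3.** *There is an absolute constant $C_0\ge1$ such that the following holds. Let $K\ge1$ be an integer, and suppose that $\Lambda\ge\max\{1,\ln(K+1)\}$, $\sigma_0\ge C_0$, $0<r_0\le1$, and*
$$Kr_0^2\ge C_0\Lambda\sigma_0^2,\qquad D\ge C_0\Lambda^2e^{C_0\Lambda/\sigma_0}.\tag{3}$$
*Let $\mu$ be a measure on $\mathcal F$ of mass at most $1$ that gives mass at most $e^{-\Lambda}r_0^D$ to every closed ball of radius $2r_0$. For $d\in\mathbb Z$, let $P_d$ be the measure induced on*
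$$\Big(\omega_1,\dots,\omega_K,\ d+\sum_{j=1}^Kb(\omega_j)\Big)$$
*by independent $\omega_j\sim\Omega$ and $b\sim\mu$. Then, for $0<\epsilon\le1$ and $|d-d'|\le\epsilon\sigma_0/C_0$,*
$$\mathsf{HS}_\epsilon(P_d,P_{d'})\le C_0\Lambda e^{-\Lambda}.$$

**Overview of the proof.** We first split $\mu$ into pieces that resemble the uniform distribution on a $D$-dimensional sphere. We then show that, for one piece, the count in one bundle of samples has a smooth distribution near its center, even given a short summary of the other bundles. Finally, we spread the shift over the bundles whose counts lie near their centers. At least half of them do, except with probability $e^{-\Lambda}$, so we never need a local estimate in the tails.

## 5 DDP of Min-hash: Proof of Theorem 1

**Parameters.** Since $(k+1)^2\le e^L$, there is an absolute constant $C_4\ge1$ such that $\Lambda=C_4L$ satisfies
$$(k+1)^2C_0\Lambda e^{-\Lambda}\le\delta/3.\tag{4}$$
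Let $C_5=\max\{3,e/(\alpha c_0)\}$ and $C_6=C_0\max\{2C_4,C_5\}$, and put
$$\sigma_0=\frac{C_6s}\epsilon,\qquad D=t=C_7t^*,\qquad r_0^2=\frac{\alpha t}{32n}.$$
By (2), $\sigma_0\ge C_0$. Also $e^{C_0\Lambda/\sigma_0}\le e^{L/(2s)}\le\chi^{1/2}$, and $(k/2)r_0^2=\alpha C_7s^2L/(64\epsilon^2)$. By the last bound in (2), we can choose $C_7\ge6C_5$, depending only on $\alpha$, so that (3) holds for every $K\ge k/2$. In particular, $t\ge\Lambda\ge L$.

**Fixing the auxiliary information.** The function $\Phi(y)=y\lg(2+N/y)$ is increasing. It satisfies $y\lg(eN/y)\le2\Phi(y)$ and $\Phi(t)\le C_7H^*$. Set $C_\alpha=C_7(11+\lg(32/\alpha))$.

We have $\lg(3/\delta)\le4\Phi(t)$. So, except with probability $\delta/3$ over $Z$, the conditional min-entropy of $R$ is at least
$$H=\big(7+\lg(32/\alpha)\big)\Phi(t).$$
Fix such a value of $Z$. Since $H\le\lg\binom N{n_R}\le2\Phi(n)$, we have $t<n$. This gives $r_0<1$ and $C_7s^2L<k$. By (2), it follows that $C_5s\le k/2$.

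**Sensitivity.** Fix $x^*$. We may assume $x^*\notin I$, since otherwise the two inputs coincide. Put $A'=A\cup\{x^*\}$, and let $J^*$ be the set of iterations in which $x^*$ is first in $A'$. Adding $x^*$ to $B$ changes no iteration outside $J^*$.

The size of $J^*$ is binomial with mean at most $\lambda/\alpha$. The Chernoff bound and (2) give
$$\Pr\big[|J^*|\ge C_5s\big]\le\Big(\frac{e\lambda}{\alpha C_5s}\Big)^{C_5s}\le\chi^{-3C_5s/4}\le e^{-9L/4}\le\delta/3.$$
Fix $J^*$ with $|J^*|<C_5s$, and fix $h_j$ for $j\in J^*$. The remaining $K\ge k/2$ orderings are independent of each other and of $R$. Each is uniform on the set $\Omega$ of orderings in which $x^*$ is not first in $A'$.

**From sets to functions.** For $R\not\ni x^*$, let $b_R:\Omega\to\{0,1\}$ indicate that the first element of $A\cup R$ lies in $I$. By symmetry under permutations of $\mathcal U\setminus A'$, all these functions have the same mean.

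Suppose $|R'\setminus R|=w$, and put $n'=|A'\cup R|\le n+1$. Consider the orderings in which the first element of $A'\cup R\cup R'$ lies in $R'\setminus R$, and the first element of $A'\cup R$ lies in $I$. They belong to $\Omega$ and have $b_R=1$ and $b_{R'}=0$. Their fraction among all orderings is
$$\frac w{n'+w}\cdot\frac{n_I}{n'}\ge\frac{\alpha w}{4n}.$$
Exchanging $R$ and $R'$, we obtain $\|b_R-b_{R'}\|^2\ge\alpha w/(2n)$.

Two functions in a ball of radius $2r_0$ therefore have $w\le t$. There are at most $(eN/t)^t$ subsets of $\mathcal U$ of size at most $t$, so the ball contains $b_R$ for at most $(eN/t)^{2t}\le2^{4\Phi(t)}$ sets $R$. Its probability is at most
$$2^{-H+4\Phi(t)}\le e^{-\Lambda}r_0^D,\tag{5}$$
because
$$\lg\big(e^\Lambda r_0^{-t}\big)\le2t+\frac t2\lg\frac{32N}{\alpha t}\le\big(3+\lg(32/\alpha)\big)\Phi(t).$$

**Putting it all together.** Sets $R$ containing $x^*$ give identical outputs and contribute nothing to the divergence. Partition the other sets according to the pair $(d,d')$ of match counts of $B$ and $B\cup\{x^*\}$ on $J^*$. There are at most $(k+1)^2$ parts. In each part, $|d-d'|\le C_5s\le\epsilon\sigma_0/C_0$.

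The unnormalized law of $b_R$ on each part satisfies the ball condition by (5). Theorem 3, subadditivity and (4) bound the divergence in either direction by $\delta/3$. The excluded values of $Z$ and $J^*$ add at most $2\delta/3$. □

## 6 Hiding Shifts: Proof of Theorem 3

### 6.1 Spherical Distributions

**Definition 2.** A probability measure $\nu$ on $\mathcal F$ is *$(r,D)$-spherical with center* $a:\Omega\to[0,1]$ if, writing $X_b=b-a$ and $v=a(1-a)$, the following hold.

- (S1) $\mathbb Ev=r^2$, and every $b$ in the support has $\mathbb EX_b=0$ and $\|X_b\|\le r$.
- (S2) $\nu\{b:\mathbb E[gX_b]>yr\|g\|\}\le e^{-Dy^2/2}$ for all $g:\Omega\to\mathbb R$ and $y\ge0$.
- (S3) $\nu\{b:r^2-\|X_b\|^2>y^2r^2\}\le e^{-Dy^2/2}$ for all $y\ge0$.

The expectations are over $\Omega$. Condition (S1) implies $r\le1/2$ and $\|v\|\le r$.

**Lemma 1.** *The measure $\mu$ of Theorem 3 is the sum of a measure of mass at most $e^{-\Lambda}$ and a nonnegative combination of $(r,D)$-spherical distributions, each with its own radius $r>2r_0$.*

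*Proof.* It suffices to remove one spherical piece whenever the mass exceeds $e^{-\Lambda}$, since $\mathcal F$ is finite and restriction preserves the ball condition.

Let $\operatorname{rad}T\le1/2$ be the radius of the smallest ball containing $T\subseteq\mathcal F$. Choose a nonempty subset $T$ of the support that maximizes
$$\mu(T)\big/\max\{\operatorname{rad}T,r_0\}^D.$$
The whole support has value greater than $e^{-\Lambda}$. Any set of radius at most $2r_0$ has value at most $e^{-\Lambda}$. Thus $r=\operatorname{rad}T>2r_0$. Let $\nu$ be $\mu$ conditioned on $T$, and let $a$ be the center of the smallest ball containing $T$.

The center is a convex combination $\sum p_bb$ of points of $T$ at distance exactly $r$. Otherwise, moving it slightly toward their convex hull would give a smaller ball. Hence $a$ takes values in $[0,1]$ and has the common mean. Since the $b$ are Boolean,
$$r^2=\sum p_b\|b-a\|^2=\mathbb E[a-a^2].$$
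This proves (S1).

For $y>1$, the sets in (S2) and (S3) are empty. For $y\le1$, maximality of $T$ shows that every ball of radius $r\sqrt{1-y^2}$ has $\nu$-mass at most
$$\max\{\sqrt{1-y^2},\,1/2\}^D\le e^{-Dy^2/2}.$$
The set in (S3) lies in such a ball centered at $a$. In (S2) we may assume $\|g\|=1$. If $b\in T$ and $\mathbb E[gX_b]>yr$, then $\|X_b-yrg\|^2\le(1-y^2)r^2$. So that set lies in such a ball centered at $a+yrg$. □

### 6.2 A Single Bundle

Let $\nu$ be $(r,D)$-spherical with center $a$. Let $\Lambda\ge1$, and let $\nu'$ be a fixed probability measure with $\nu'\le e^{3\Lambda}\nu$ pointwise. For independent $\omega_1,\dots,\omega_m\sim\Omega$, put
$$\sigma=r\sqrt m,\qquad \bar a=\sum_ja(\omega_j),\qquad V=\sum_jv(\omega_j),\qquad f(x)=\nu'\Big\{b:\sum_jb(\omega_j)=x\Big\}.$$
Call the bundle *regular* if $\sigma^2/2\le V\le2\sigma^2$.

**Lemma 2.** *There are absolute constants $c_1,C_1>0$ with the following property. Suppose $m\le e^\Lambda$, $\sigma\ge C_1$ and $D\ge C_1\Lambda^2e^{C_1\Lambda/\sigma}$. Then, except with probability $C_1e^{-\Lambda}$, either the bundle is not regular or, for all integers $x$,*
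$$|f(x+1)-f(x)|\le\frac{C_1}{\sigma^2},\qquad\text{and}\qquad f(x)\ge\frac{c_1}\sigma\ \text{ whenever }|x-\bar a|\le10\sigma.\tag{6}$$

The proof is in Appendix A.

### 6.3 Combining the Bundles

By Lemma 1 and subadditivity, it suffices to prove a bound of $C\Lambda e^{-\Lambda}$ for one $(r,D)$-spherical distribution $\nu$ with $r>2r_0$. By translation, we need only bound $\mathsf{HS}_\epsilon(P_0,P_d)$ for $|d|\le\epsilon\sigma_0/C_0$.

Form $u=\lceil8\Lambda\rceil$ disjoint bundles of $m=\lfloor K/u\rfloor$ samples each, leaving any other samples unassigned. If $C_0$ is large, then (3) gives $\sigma=r\sqrt m\ge\sigma_0$, and the numerical hypotheses of Lemma 2 hold. Let $S=\sum_{j\le K}b(\omega_j)$. Let $S_i,\bar a_i,V_i$ be the sums of $b,a,v$ over bundle $i$.

**Weights.** Put $\ell=\lceil\sigma\rceil\le m$. For a regular bundle $i$, define
$$w_i(x)=\min\big\{\ell,\ (6\ell-|x-\lfloor\bar a_i\rfloor|)_+\big\}.$$
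For any other bundle, let $w_i\equiv0$. The function $w_i$ is integer-valued and $1$-Lipschitz on $\mathbb Z$, and it vanishes unless $|x-\bar a_i|\le10\sigma$. Put $W=\sum_iw_i(S_i)$.

Given $b$, the summands of $W$ are independent. By (S1), $S_i-\bar a_i$ has mean $0$ and variance at most $\sigma^2$, while $V_i$ has mean $\sigma^2$ and variance at most $\sigma^2/4$. By Chebyshev's inequality, the probability that bundle $i$ is regular and $|S_i-\bar a_i|\le4\sigma$ is at least $1-\sigma^{-2}-1/16\ge3/4$. In that event $w_i(S_i)=\ell$. Hoeffding's inequality gives
$$\Pr[W<u\ell/2]\le e^{-u/8}\le e^{-\Lambda}.\tag{7}$$

Define $p_i=w_i(S_i)/\max\{W,u\ell/2\}$. Then $\sum_ip_i\le1$, with equality when $W\ge u\ell/2$.

**Conditioning on the other bundles.** Let $Y_i=(S-S_i,\ W-w_i(S_i))$. This pair takes at most $(K+1)^2\le e^{2\Lambda}$ values. For fixed samples and a value $o=(o_1,o_2)$, let $\pi_{i,o}=\nu\{Y_i=o\}$. Let $f_{i,o}$ be the law of $S_i$ under $\nu$ conditioned on $Y_i=o$.

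Call $(i,o)$ *bad* if $\pi_{i,o}<e^{-3\Lambda}$, or if bundle $i$ is regular and $f_{i,o}$ violates (6). Otherwise call it *good*.

Both $\pi_{i,o}$ and the conditional law of $b$ depend only on the samples outside bundle $i$. When $\pi_{i,o}\ge e^{-3\Lambda}$, that law is at most $e^{3\Lambda}\nu$. We can therefore fix the outside samples and apply Lemma 2, which gives
$$\Pr[(i,Y_i)\text{ is bad}]\le e^{2\Lambda}e^{-3\Lambda}+C_1e^{-\Lambda}.$$
Let $\mathsf{Bad}$ be the event that $W<u\ell/2$ or some $(i,Y_i)$ is bad. By (7) and a union bound, $\Pr[\mathsf{Bad}]\le C\Lambda e^{-\Lambda}$.

**Shifting one bundle.** Now fix all the samples. On $Y_i=o$ we have $p_i=p_{i,o}(S_i)$, where
$$p_{i,o}(x)=\frac{w_i(x)}{\max\{w_i(x)+o_2,\ u\ell/2\}}.$$
This function is at most $2/u$ and is $2/(u\ell)$-Lipschitz. For good $(i,o)$, dropping the subscripts, we claim that
$$f(x)p(x)\le f(x-d)p(x-d)+\frac{C|d|}{u\sigma}f(x).\tag{8}$$
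This is trivial if $p(x)=0$. Otherwise the bundle is regular, and $f(x)\ge c_1/\sigma$ by (6). The difference of the two products is then
$$f(x)\big(p(x)-p(x-d)\big)+p(x-d)\big(f(x)-f(x-d)\big)\le\frac{2|d|}{u\ell}f(x)+\frac{2C_1|d|}{u\sigma^2},$$
which proves (8).

**Summing over the bundles.** Outside $\mathsf{Bad}$, the weights $p_i$ sum to $1$. Hence, for every $y$,
$$\begin{aligned}
\nu\{S=y,\ \neg\mathsf{Bad}\}
&\le\sum_i\sum_{o:(i,o)\text{ good}}\pi_{i,o}\,f_{i,o}(y-o_1)\,p_{i,o}(y-o_1)\\
&\le\sum_i\Big(\mathbb E_\nu\big[p_i\mathbf 1_{S=y-d}\big]+\frac{C|d|}{u\sigma}\nu\{S=y\}\Big)\\
&\le\nu\{S=y-d\}+\frac{C|d|}\sigma\,\nu\{S=y\}.
\end{aligned}$$
For large $C_0$, we have $C|d|/\sigma\le\epsilon/2\le1-e^{-\epsilon}$. Therefore
$$\nu\{S=y\}-e^\epsilon\nu\{S=y-d\}\le e^\epsilon\,\nu\{S=y,\ \mathsf{Bad}\}.$$
Summing the positive parts over $y$ and averaging over the samples gives $\mathsf{HS}_\epsilon(P_0,P_d)\le e\Pr[\mathsf{Bad}]\le C\Lambda e^{-\Lambda}$. □

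## 7 A Matching Attack: Proof of Theorem 2

**What the adversary sees.** Suppose that DDP holds in the setting of part 1. Put $t=n_R-|R_0|$ and $p=t/n\le1-\alpha$, and choose $x^*\in A\setminus I$. Let $G$ be the set of iterations in which the first element of $A\cup R_0$ lies in $I$. Let $J^*$ be the set of iterations in which it is $x^*$. The adversary can compute both.

Say that an iteration *survives* if the first element of $A\cup R$ lies in $A\cup R_0$. Given $R$, $G$ and $J^*$, the iterations survive independently with probability $1-p$. Let $Y$ count the iterations in $G$ that do not survive, and let $\Delta$ count those in $J^*$ that do. Then
$$c(B)=|G|-Y,\qquad c(B\cup\{x^*\})=|G|-Y+\Delta.$$

The first output never exceeds $|G|$. The second does whenever $1\in J^*$ and all iterations survive, which has probability at least $\alpha^k/n\ge\alpha^k\sqrt\delta$. So DDP forces $L\le2k\ln(1/\alpha)$, and hence $s\le(1+2\ln(1/\alpha))k$. Put
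$$c_2=\frac1{24(1+2\ln(1/\alpha))},\qquad j=\lceil c_2s\rceil\le k.$$

**Large sensitivity is likely enough.** Let $E$ be the event $|J^*|\ge j$. We claim that $\Pr[E]\ge\sqrt\delta$. Note that $|J^*|$ stochastically dominates $\mathrm B(k,1/n)$.

If $j=1$, then $\Pr[E]\ge1/n$. If $j\le\lambda$, then $\Pr[E]\ge1/2$, since that binomial has median at least $\lfloor\lambda\rfloor$. In the remaining case, $\lambda<j\le2c_2s\le s/12$. Then $s\le2L/\ln\chi$ and $j\le L/(6\ln\chi)$, so
$$\Pr[\mathrm B(k,1/n)=j]\ge(\lambda/j)^je^{-2\lambda}\ge\chi^{-3j}\ge\sqrt\delta.$$
This proves the claim.

**Threshold tests.** Put $F(y)=\Pr[Y-p|G|\le y\mid E]$ and $g=\alpha j/2$. Given $G$ and $J^*$ satisfying $E$, the variable $\Delta$ is independent of $Y$. Among any $j$ iterations of $J^*$, the number of survivors is at most $j$ and has mean at least $\alpha j$. So $\Delta\ge g$ with probability at least $\alpha/2$.

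Apply DDP to the event that $E$ holds and the output is at least $(1-p)|G|-y$. After dividing by $\Pr[E]$, we get
$$F(y)+\frac\alpha2\big(F(y+g)-F(y)\big)\le e^\epsilon F(y)+\sqrt\delta.$$
Consequently,
$$F(y+g)\le e^{4\epsilon/\alpha}F(y)+2\sqrt\delta/\alpha.\tag{9}$$

Given $G$ and $J^*$, the variable $Y$ is binomial with mean at most $t\lambda$. Let $y_0=\sqrt{2t\lambda L}+g$. The Chernoff and Chebyshev bounds give $F(-y_0)\le\delta$ and $F(y_0)\ge1/2$. Applying (9) a total of $M=\lceil2y_0/g\rceil$ times yields
$$1/2\le e^{4\epsilon M/\alpha}\big(\delta+2M\sqrt\delta/\alpha\big).\tag{10}$$

Since $t\le c_\alpha t^*$ and $g\ge\alpha c_2s/2$, we have $\epsilon M\le3+4\sqrt{2c_\alpha}\,L/(\alpha c_2)$. For small $c_\alpha$, the exponential in (10) is thus at most $e^{12/\alpha}\delta^{-1/8}$. Also $t\lambda\le k\le\delta^{-1/2}$ and $g\ge\alpha/2$, so $M=O_\alpha(\sqrt L\,\delta^{-1/4})$. The right side of (10) is therefore $O_\alpha(\sqrt L\,\delta^{1/8})$, which is a contradiction when $\delta_\alpha$ is small. This proves part 1.

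**The hard source.** For part 2, let $t=\lfloor c_\alpha t^*\rfloor$. By (2), $t\ge c_\alpha t^*/2$ once $\delta_\alpha$ is small. Fix $R_0\subseteq\mathcal U\setminus A$ of size $n_R-t$, and form $R$ by adding a uniform $t$-subset of $\mathcal U\setminus(A\cup R_0)$. Part 1 applies to this source, and
$$H_\infty(R)=\lg\binom{N-n+t}t\ge t\lg\Big(1+\frac N{2t}\Big)\ge\frac t2\lg\Big(2+\frac Nt\Big)\ge\frac{c_\alpha H^*}4.\qquad\square$$

## A Proof of Lemma 2

We use the notation of Section 6.2 and put
$$\varphi(z)=\mathbb E_{b\sim\nu'}\exp\Big(z\sum_{j=1}^mX_b(\omega_j)\Big),\qquad z\in\mathbb C.$$

### A.1 A Moment Bound

**Lemma 3.** *There is an absolute constant $C_2$ with the following property. Let $0<|z|\le\pi$, and let $\tau\in\mathbb R$ satisfy $|\tau|\le|z|^2$ and*
$$\big|pe^{z(1-p)}+(1-p)e^{-zp}\big|\le e^{\tau p(1-p)}\qquad\text{for all }p\in[0,1].\tag{11}$$
*Let $q\ge1$ be an integer and $0<\eta\le1$. Put $Q=q\sigma^2|z|^2$ and $\Gamma=\exp\big(2q(|\operatorname{Re}z|+|z|^2)\big)$. If $D\ge C_2\eta^{-2}\Gamma^4q(Q+\Lambda+q)$, then*
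$$\mathbb E\big|e^{-\tau V}\varphi(z)\big|^{2q}\le2e^{\eta Q}.$$

*Proof.* Draw $b_1,\dots,b_{2q}$ independently from $\nu'$, and write $X_i=X_{b_i}$. Let $z_i=z$ for $i\le q$ and $z_i=\bar z$ for $i>q$. Put $G_i=\exp(z_iX_i-\tau v)$, which is a function on $\Omega$. Expanding the power gives
$$\mathbb E\big|e^{-\tau V}\varphi(z)\big|^{2q}=\mathbb E_{b_1,\dots,b_{2q}}[M^m],\qquad M=\mathbb E_\Omega\prod_iG_i.\tag{12}$$

**Replacing one factor at a time.** Since $b_i$ is Boolean, $G_i=\gamma_i+\beta_i(a)X_i$, where
$$\gamma_i=e^{-\tau v}\big(ae^{z_i(1-a)}+(1-a)e^{-z_ia}\big),\qquad\beta_i(p)=(e^{z_i}-1)e^{-z_ip-\tau p(1-p)}.$$
By (11), $|\gamma_i|\le1$. Taylor's theorem gives $|\gamma_i-1|\le C|z|^2v$, because the linear terms cancel and $a(1-a)^2+(1-a)a^2=v$.

On $[0,1]$ we have $|\beta_i|\le C|z|$ and $|\beta_i'|,|\beta_i''|\le C|z|^2$. Linear interpolation therefore gives
$$\beta_i(a)=\beta_i(0)+\zeta_ia+e_i,\qquad|\zeta_i|\le C|z|^2,\qquad|e_i|\le C|z|^2v,$$
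where $\zeta_i$ is a number and $e_i$ is a function on $\Omega$.

Let $F_i=\prod_{l<i}G_l\prod_{l>i}\gamma_l$ and $g_i=(F_i-1)\beta_i(a)+e_i$. Telescoping gives
$$\prod_iG_i-\prod_i\gamma_i=\sum_iF_i\beta_i(a)X_i.$$
We have $\mathbb EX_i=0$. The identity $X_i^2=v+(1-2a)X_i$ then gives $\mathbb E[aX_i]=(r^2-\|X_i\|^2)/2$. Hence
$$|M|\le1+\sum_{i=1}^{2q}\Big(|\mathbb E[g_iX_i]|+C|z|^2\big(r^2-\|X_i\|^2\big)\Big).\tag{13}$$

**Near-orthogonality.** Let $T_i=\sum_{l\le i}(z_l/|z|)X_l$, with $T_0=0$. Let $\xi\ge0$ be the least number such that, for all $i$,
$$|\mathbb E[g_iX_i]|\le\xi r\|g_i\|,\qquad|\mathbb E[T_{i-1}X_i]|\le\xi r\|T_{i-1}\|,\qquad r^2-\|X_i\|^2\le\xi^2r^2.$$
The functions $g_i$ and $T_{i-1}$ depend only on $b_1,\dots,b_{i-1}$. Apply (S2) to their real and imaginary parts with both signs, and apply (S3). Since $\nu'\le e^{3\Lambda}\nu$,
$$\Pr[\xi>y]\le18q\,e^{3\Lambda-Dy^2/2}.\tag{14}$$

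Next, $\|T_i\|^2\le\|T_{i-1}\|^2+2\xi r\|T_{i-1}\|+r^2$. Thus $T_{\max}=\max_i\|T_i\|$ satisfies $T_{\max}^2\le4q\xi rT_{\max}+2qr^2$, and so
$$T_{\max}\le\big(4q\xi+\sqrt{2q}\big)r.$$

We have $\prod_{l<i}G_l=e^w$, where $w=|z|T_{i-1}-(i-1)\tau v$ and $\operatorname{Re}w\le\ln\Gamma$. Therefore $|e^w-1|\le\Gamma|w|$. With the bounds on $\gamma_l$, this gives
$$|F_i-1|\le C\Gamma\big(|z||T_{i-1}|+q|z|^2v\big).$$
Since $\|v\|\le r$ and $\sqrt q\,|z|\le\Gamma$, it follows that $\|g_i\|\le C\Gamma^2|z|^2r(\sqrt q+q\xi)$.

**Taking the expectation.** Substitute this bound into (13) and use $mr^2=\sigma^2$. For an absolute constant $C_3\ge1$,
$$|M|^m\le\exp\big(C_3\Gamma^2Q(\sqrt q\,\xi+q\xi^2)\big)\le\exp\big(\eta Q/2+\Psi Q\xi^2\big),\qquad\Psi=\frac{2C_3^2\Gamma^4q}\eta.$$
The second step is the AM–GM inequality.

Put $\Lambda'=3\Lambda+\ln(18q)$. By (14), $D\xi^2/2-\Lambda'$ is stochastically dominated by an exponential variable of mean $1$. For large $C_2$, we have $D\ge4\Psi\max\{Q,\Lambda'/\eta\}$. Hence
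$$\mathbb Ee^{\Psi Q\xi^2}\le\frac{\exp(2\Psi Q\Lambda'/D)}{1-2\Psi Q/D}\le2e^{\eta Q/2}.$$
The lemma follows from (12). □

### A.2 Fourier Inversion

We bound $\varphi(\mathrm i\theta)$ in three ranges of $\theta$. We use $1-\cos\theta\ge\theta^2/5$ for $|\theta|\le\pi$, and we take $C_1$ sufficiently large.

**Middle frequencies.** Suppose $|\theta|\le\pi$ and $1\le\sigma^2\theta^2\le20\Lambda$. Take
$$z=\mathrm i\theta,\qquad\tau=-\theta^2/5,\qquad\eta=1/20,\qquad q=\big\lceil40\Lambda/(\sigma^2\theta^2)\big\rceil.$$
Condition (11) holds because the square of its left side is $1-2p(1-p)(1-\cos\theta)$. Also $40\Lambda\le Q\le60\Lambda$, $q\le Q$ and $\Gamma\le e^{120\Lambda/\sigma^2}$, so Lemma 3 applies. Markov's inequality gives
$$\Pr\Big[e^{V\theta^2/5}|\varphi(\mathrm i\theta)|>e^{\sigma^2\theta^2/20}\Big]\le2e^{-Q/20}\le2e^{-2\Lambda}.$$
Outside this event, a regular bundle has $|\varphi(\mathrm i\theta)|\le e^{-\sigma^2\theta^2/20}$.

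**High frequencies.** Suppose $|\theta|\le\pi$ and $\sigma^2\theta^2>20\Lambda$. Let $b,b'\sim\nu'$ be independent. They have the same mean, so $b-b'$ takes the values $1$ and $-1$ equally often. Hence
$$\mathbb E|\varphi(\mathrm i\theta)|^2=\mathbb E_{b,b'}\big(1-\|b-b'\|^2(1-\cos\theta)\big)^m.$$
By (S2) and (S3) with $y=1/4$, we have $r^2\le\|b-b'\|^2\le3r^2\le3/4$, except with probability $4e^{3\Lambda-D/32}\le e^{-4\Lambda}$. When these bounds hold, the base lies in $[-1/2,\,1-r^2\theta^2/5]$. Its modulus is then at most $e^{-r^2\theta^2/5}$, since $r^2\theta^2/5<\ln2$.

Thus $\mathbb E|\varphi(\mathrm i\theta)|^2\le2e^{-4\Lambda}$. Since $\sigma^2\le e^\Lambda$, Markov's inequality gives $\Pr[|\varphi(\mathrm i\theta)|>\sigma^{-2}]\le2e^{-2\Lambda}$.

Now integrate the failure probabilities in these two ranges over $\theta$, and apply Markov's inequality again. Except with probability $4\pi\sigma^2e^{-2\Lambda}\le4\pi e^{-\Lambda}$, a regular bundle satisfies
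$$|\varphi(\mathrm i\theta)|\le e^{-\sigma^2\theta^2/20}+\sigma^{-2}\tag{15}$$
for all $1/\sigma\le|\theta|\le\pi$ outside a set of Lebesgue measure at most $\sigma^{-2}$.

**Low frequencies.** Let $\rho_1\ge1$ and $\rho_2\ge2\rho_1$ be absolute constants, chosen below. Take $C_1\ge2\rho_2^3$. For $|z|=\rho_2/\sigma\le1/2$, put $\tau=\operatorname{Re}(z^2)/2+|z|^3$, so that $|\tau|\le|z|^2$.

The expression inside the modulus in (11) equals $1+w$, where
$$\big|w-p(1-p)z^2/2\big|\le p(1-p)|z|^3/4.$$
So (11) follows from $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$.

Take $q=\lceil\Lambda\rceil$ and $\eta=\rho_2^{-2}$. Then $Q=q\rho_2^2$ and $\Gamma\le e^{8\rho_2\Lambda/\sigma}$. If $C_1$ is large in terms of $\rho_2$, Lemma 3 gives $\mathbb E|e^{-\tau V}\varphi(z)|^{2q}\le2e^q$. By Jensen's and Markov's inequalities, the average of $|e^{-\tau V}\varphi(z)|$ over the circle $|z|=\rho_2/\sigma$ is at most $e$, except with probability $2e^{-\Lambda}$.

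Assume this bound holds and the bundle is regular. The entire function $\psi(z)=e^{-Vz^2/2}\varphi(z)$ has $\psi(0)=1$. Its average modulus on the circle is at most $e^2$, because $V|z|^3\le1$ there. Cauchy's formula gives $|\psi(w)-1|\le2e^2\rho_1/\rho_2$ for $|w|\le\rho_1/\sigma$. Hence
$$\big|\varphi(\mathrm i\theta)-e^{-V\theta^2/2}\big|\le2e^2\rho_1/\rho_2\qquad\text{for }|\theta|\le\rho_1/\sigma.\tag{16}$$

**Conclusion.** Consider a regular bundle satisfying (15) and (16). For every integer $x$,
$$f(x)=\frac1{2\pi}\int_{-\pi}^\pi\varphi(\mathrm i\theta)e^{-\mathrm i\theta(x-\bar a)}\,d\theta.$$
By (15) and $|\varphi(\mathrm i\theta)|\le1$,
$$|f(x+1)-f(x)|\le\frac1{2\pi}\int_{-\pi}^\pi|\theta|\,|\varphi(\mathrm i\theta)|\,d\theta\le\frac C{\sigma^2}.$$

Let $g$ be the density of the normal distribution with mean $\bar a$ and variance $V$. Comparing the two inversion formulas, and using (15) and (16), gives
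$$2\pi\sigma\,|f(x)-g(x)|\le\frac{4e^2\rho_1^2}{\rho_2}+4\int_{\rho_1}^\infty e^{-y^2/20}\,dy+\frac{2\pi+1}\sigma.\tag{17}$$
For $|x-\bar a|\le10\sigma$, we have $g(x)\ge2c_1/\sigma$, where $c_1=e^{-100}/(4\sqrt\pi)$. Choose $\rho_1$, then $\rho_2$, and then $C_1$ so that the right side of (17) is at most $2\pi c_1$. This proves (6). The total failure probability is at most $(4\pi+2)e^{-\Lambda}$. □
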